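\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Amb}{\mathrm{Amb}}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\title{The Price of Borrowed Coverage in Reinforcement Learning
from Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

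\begin{abstract}
In offline reinforcement learning (RL) from heterogeneous data, the best
policy for one individual may use actions that only other individuals have
tried. We determine what it costs to borrow this coverage when the learner
does not know who resembles whom. Suppose each needed treatment option is
tried with conditional probability at least $1/C$, independently of the
individual's environment. Let $K$ be the number of subgroups or, for an
arbitrary population, a covering number at a resolution that depends only
logarithmically on the number $N$ of individuals. We show that the effective
coverage coefficient is $C^{1+\log_2K}$. On finite state spaces, a pessimistic
empirical Bayes method matches a decision maker who knows the population, up
to a regret of order $(C^{1+\log_2K}/N)^{1/2}$ times a model complexity
factor. It needs no separation between subgroups, and it allows continuous
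latent variables. Conversely, there are problems in which every method needs
order $C^{1+\lfloor\log_2K\rfloor}$ individuals, however long their
trajectories, although $O(CK\log 2K)$ would suffice with subgroup labels.
Under within-group coverage alone, no method is consistent. A version of the
upper bound holds on general state spaces.
\end{abstract}

\section{Introduction}

Offline RL can only evaluate actions that appear in the data. In personalized
medicine and mobile health this is a severe restriction, because a single
patient is rarely exposed to all the treatments that her optimal policy would
use. The natural remedy is to use the experience of similar patients who were
treated differently. We call this \emph{borrowing coverage}. The difficulty is
circular: patients can be compared only on the treatments they share, while
the useful information lies in the treatments they do not share.

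\citet{miao} placed this idea at the center of individualized policy
learning. They describe individuals by latent variables, and require only
that the behavior policies of a subgroup jointly cover its optimal policy.
With known subgroups, they obtain a regret near $(NT)^{-1/2}$ from $N$
trajectories of length $T$. With unknown subgroups, they prove that a
penalized objective has a local maximizer with the same rate. That maximizer
is located by means of the true partition. It therefore remains open whether
a learner can actually borrow coverage, and how many individuals it needs.
They also pose regret lower bounds for heterogeneous data as an open problem.

Other work avoids the circularity in different ways. Collective coverage
suffices when all agents share one environment \citep{woo}, and multi-site
methods use known site labels \citep{zhou,xu}. Clustering methods rely on a
gap between subgroups that is visible in individual data
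\citep{chen,kausik,liu}. For latent Markov decision processes (MDPs) with $K$
components and no separation, \citet{kwon} give an off-policy evaluation
bound based on tuples of up to $2K-1$ state--action pairs. Their online sample
complexity is exponential in $K$. A related discrete problem is population
recovery, in which a distribution on strings is learned from samples whose
coordinates are each retained with probability $1/C$
\citep{dvir,wigderson,moitra}. For unrestricted distributions and $C>2$,
accuracy $\epsilon$ takes about $\epsilon^{-2(C-1)}$ samples
\citep{polyanskiy}. \citet{lovett} prove a reverse inequality for
distributions on $K$ strings, with a loss $K^{O(\log\log K)}$ at fixed noise.

In this paper we identify the price of borrowing. Each individual tries a
random menu of treatment options, and each needed option is on the menu with
conditional probability at least $1/C$. For a homogeneous population the
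required number of individuals is proportional to $C$. We prove that for a
heterogeneous population this factor becomes
\begin{equation}\label{eq:CK}
 C_K=C^{1+\log_2K}=C\,K^{\log_2C}.
\end{equation}
In other words, each bit of heterogeneity multiplies the required number of
individuals by $C$.

The upper bound does not require subgroups to exist. On a finite state space,
$K$ is a covering number of the population, taken at a resolution that
shrinks only like $1/\log N$. As a result, continuous latent variables admit
a nearly parametric rate in $N$, whatever their dimension. Trajectories of
length polylogarithmic in $N$ suffice, and their required length does not
depend on $K$. The lower bound shows that the exponent in \eqref{eq:CK} is
exact when $K$ is a power of two, and that longer trajectories cannot replace
additional individuals. We also show that consistent learning can fail
altogether if either part of our design condition is dropped.

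Section \ref{sec:prelim} sets up the model and the benchmark, and Section
\ref{sec:methods} describes the estimator. Section \ref{sec:theory} states
the upper and lower bounds. Section \ref{sec:discussion} discusses their
limits. All proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $y_V=(y_x)_{x\in V}$. The letters $c,c_0$
denote universal constants, and $c$ may change between appearances. Total
variation distance is $\TV$, and
$H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities
\begin{equation}\label{eq:hell}
 \TV\le H\le\sqrt{2\,\TV},\qquad \sqrt{Q(E)}\le\sqrt{P(E)}+H(P,Q).
\end{equation}
Throughout, $N\ge2$.

\subsection{Frameworks}
Fix a Borel state space $\mS$, a finite action space $\mA$, an initial law
$\nu$ and a discount factor $\gamma\in[0,1)$. An \emph{environment} $M$ is a
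kernel $P_M(\cdot\mid s,a)$ for the \emph{outcome} of a step, which consists
of a reward in $[0,1]$ and a next state. A stationary policy $\pi$ has value
\[
 J_M(\pi)=(1-\gamma)\,\EE_M^\pi\sum_{t\ge0}\gamma^tR_t,
 \qquad\text{and we put } J_M^*=\sup_\pi J_M(\pi).
\]
A \emph{population} $G$ is a probability distribution on environments. Its
atoms, if any, are its subgroups.

Individual $i\in[N]$ has an environment $M^i\sim G_*$ and a stationary
behavior policy $b^i\sim\Lambda$. Individuals are independent, and both $G_*$
and $\Lambda$ are unknown. We observe one trajectory
$O^i=(S_t^i,A_t^i,R_t^i,S_{t+1}^i)_{0\le t<T}$, started from $\nu$ and
generated by $b^i$ in $M^i$. A learner returns one policy for each individual.
Its regret is
\[
 \Reg=\EE\,\frac1N\sum_{i=1}^N\{J^*_{M^i}-J_{M^i}(\wh\pi^i)\}.
\]
We write $\PP_G$ for the law of $(b,O)$ when $M\sim G$ and $b\sim\Lambda$ are
independent. A \emph{rule} $\delta$ maps $(b,O)$ to a policy, and its value is
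$V_G(\delta)=\EE_GJ_M\{\delta(b,O)\}$.

To describe who tries what, partition $\mS\times\mA$ into $n$ nonempty
\emph{cells}, indexed by $[n]$. A cell is a treatment option, such as one drug
in one clinical situation. It may be a single state--action pair. We say that
a pair lies in $V\subseteq[n]$ if its cell belongs to $V$. Each behavior
policy has a \emph{menu} $U=U(b)\subseteq[n]$ of cells that it explores.

Let $X\subseteq[n]$ be a set of cells that the population covers collectively.
Partial coverage is expressed through the truncated value
\[
 J_M^X(\pi)=(1-\gamma)\,\EE_M^\pi\sum_{t\ge0}\gamma^tR_t\,
 \II\{(S_j,A_j)\text{ lies in }X\text{ for all }j\le t\}.
\]
Thus $J_M^X(\pi)\le J_M(\pi)$, with equality if $\pi$ stays in $X$.

Even a decision maker who knows $G_*$ may be unable to tell from an
individual's data which policy suits her. We separate this loss from the cost
of learning.

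\begin{definition}[Ambiguity]\label{def:amb}
Let $\mS$ be finite. The \emph{$m$-record} of an individual consists of her
menu $U$ and $m$ independent outcomes from $P_M(\cdot\mid s,a)$ for each pair
in $U$. The ambiguity of the population is
\[
 \Amb_m=\inf_\delta\,\EE_{G_*}\big[J_M^*-J_M^X\{\delta(m\text{-record})\}\big],
\]
where $\delta$ ranges over all maps from records to policies.
\end{definition}

The infimum may use full knowledge of $G_*$. In particular, it may infer the
effect of an untried treatment from the response to other treatments. This is
the ability that a learner has to acquire from the data.

\begin{remark}\label{rem:amb}
Suppose $G_*$ has $K$ atoms, each with a chosen optimal policy that stays in
$X$. Suppose that, for any two atoms with different chosen policies, almost
every menu contains a pair at which their outcome laws are at Hellinger
distance at least $h$. Maximum likelihood classification then gives
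$\Amb_m\le Ke^{-mh^2/2}$. In this case the ambiguity is negligible, and our
bounds concern the individually optimal policies. None of our theorems
assumes this condition.
\end{remark}

\section{Methods}\label{sec:methods}

Our estimator never clusters the individuals. It applies the likelihood-based
pessimism of \citet{uehara} to the population, and treats each individual by
empirical Bayes in the sense of \citet{robbins}.

Let $\mG$ be a finite class of candidate populations. Define
\[
 L_M(O)=\prod_{t<T}P_M(R_t,S_{t+1}\mid S_t,A_t),\qquad
 L_G(O)=\int L_M(O)\,G(dM).
\]
On a general state space, the factors are densities with respect to a common
dominating kernel. With $\alpha=\log(N|\mG|)$, the uncertainty set is
\[
 \Omega=\Big\{G\in\mG:\ \sum_i\log L_G(O^i)\ge
 \max_{G'\in\mG}\sum_i\log L_{G'}(O^i)-\alpha\Big\}.
\]
Under a candidate $G$, the posterior value of $\pi$ given a trajectory $O$ is
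\[
 v_G(O,\pi)=\frac{1}{L_G(O)}\int J_M(\pi)L_M(O)\,G(dM),
\]
which we set to zero if $L_G(O)=0$. The estimator
$(\wh\pi^1,\dots,\wh\pi^N)$ is any measurable solution, to within $1/N$, of
\begin{equation}\label{eq:estimator}
 \max_{\pi^1,\dots,\pi^N}\ \min_{G\in\Omega}\
 \frac1N\sum_{i=1}^Nv_G(O^i,\pi^i).
\end{equation}
It does not use the behavior policies, the cells, the menus or the set $X$.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Borrowed coverage]\label{ass:design}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The behavior policy $b^i$ is independent of the environment $M^i$.
\item For some $C\ge2$ and every $x\in X$,
$\Pr(x\in U\mid U\setminus\{x\})\ge1/C$ almost surely.
\end{enumerate}
\end{assumption}

These are the usual unconfoundedness and positivity conditions, imposed on
the assignment of menus. They hold, for example, in a factorial study that
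offers each experimental option with probability $1/C$. Dependence between
options is allowed. With $w(V)=\Pr(U=V)$, part (b) reads
\begin{equation}\label{eq:insert}
 w(V)\le(C-1)\,w(V\cup\{x\})\qquad(x\in X,\ x\notin V),
\end{equation}
which is called insertion tolerance in percolation theory. The probability
that an individual tries all of $X$ can be as small as $C^{-|X|}$.

\begin{assumption}[Approximate realizability]\label{ass:real}
Some $G_\circ\in\mG$ satisfies $\TV(\PP_{G_\circ},\PP_{G_*})\le N^{-2}$ and
$|V_{G_\circ}(\delta)-V_{G_*}(\delta)|\le2/N$ for every rule $\delta$.
\end{assumption}

This holds if $G_*\in\mG$. Corollary \ref{cor:free} constructs suitable
classes when no parametric model is available.

\begin{assumption}[Finite states]\label{ass:finite}
The set $\mS$ is finite and rewards lie in $\{0,1\}$. There is an integer
$\tau$ such that, for almost every $(M,b)$ and from every state, each pair in
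$U(b)$ is visited within $\tau$ steps with probability at least $1/2$.
\end{assumption}

Rewards in $[0,1]$ can be made binary by randomized rounding, which preserves
all values. Nothing is assumed about pairs outside the menu.

\subsection{Regret Upper Bounds}

For finite $\mS$, let $D=|\mS||\mA|$ and
$\rho(M,M')=\max_{s,a}\|P_M(\cdot\mid s,a)-P_{M'}(\cdot\mid s,a)\|_1$. Set
\begin{equation}\label{eq:r}
 r=\frac{1-\gamma}{48\,C^2D^4\lceil\log_2N\rceil},\qquad
 m_0=\frac{c_0D}{r^2}\log^2\frac{ND}{1-\gamma},
\end{equation}
where $c_0$ is sufficiently large.

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{ass:design}--\ref{ass:finite} hold, and $G_*$ is
carried by $K$ closed $\rho$-balls of radius $r$. If
$m=\lfloor T/(8\tau)\rfloor\ge m_0$, then the estimator \eqref{eq:estimator}
satisfies
\[
 \Reg\le\Amb_m+c\sqrt{\frac{C^{1+\log_2K}\log(N|\mG|)}{N}}.
\]
\end{theorem}

Theorem \ref{thm:upper} applies to any population with $K$ subgroups, however
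small or close together they are. The exponent depends on the true population
only, so the other candidates in $\mG$ may be much more heterogeneous.

The theorem also covers continuous latent variables. Following the shared
structure of \citet{miao}, call $G_*$ a \emph{$(d,L)$-latent population} if
it is the law of $M(u)$, where $u$ has any distribution on $[0,1]^d$ and
$\rho\{M(u),M(u')\}\le L\|u-u'\|_\infty$. Then we may take
$K=\lceil L/r\rceil^d$. It is essential here that $r$ is not tied to the
target accuracy. Covering at accuracy $N^{-1/2}$ would give a factor
$N^{(d/2)\log_2C}$ in $C_K$ and a vacuous bound.

\begin{corollary}\label{cor:free}
Suppose Assumptions \ref{ass:design} and \ref{ass:finite} hold and
$m=\lfloor T/(8\tau)\rfloor\ge m_0$.
\begin{enumerate}[label=(\alph*)]
\item For each $\bar K$ there is a class $\mG$ such that, for every
population with $K\le\bar K$ atoms,
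\[
 \Reg\le\Amb_m+c\sqrt{\frac{C^{1+\log_2K}\,\bar K|\mS|^2|\mA|}{N}
 \log\frac{NT\bar KD}{1-\gamma}}.
\]
\item Fix $d,L,C,D,\gamma$, and let $N\to\infty$ with $T=N^{o(1)}$. There are
classes $\mG$ such that, uniformly over $(d,L)$-latent populations,
\[
 \Reg\le\Amb_m+N^{-1/2+o(1)}.
\]
\end{enumerate}
\end{corollary}

In part (a), overstating the number of subgroups does not affect the exponent
of $C$. In part (b), neither the map $u\mapsto M(u)$ nor the law of $u$ is
known to the learner.

The proof of Theorem \ref{thm:upper} rests on two lemmas. The first reduces
the problem to comparing populations that generate similar data.

\begin{lemma}\label{lem:pess}
Under Assumptions \ref{ass:design}(a) and \ref{ass:real}, every rule $\delta$
satisfies
\[
 \EE\frac1N\sum_iJ_{M^i}(\wh\pi^i)\ge
 \min\big\{V_G(\delta):G\in\mG,\ H(\PP_G,\PP_{G_*})\le3\sqrt{\alpha/N}\big\}
 -c\sqrt{\alpha/N}.
\]
\end{lemma}

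The second shows that agreement on the menus forces agreement on coarse
labels of all covered cells. It retains the individual's own data $Y_U$,
which is needed because her policy depends on them.

\begin{lemma}\label{lem:key}
Let $P,P'$ be two laws of a finitely valued vector $Y=(Y_1,\dots,Y_n)$, and
let $Z_x$ be a function of $Y_x$ for each $x$. Suppose
$Z=(Z_1,\dots,Z_n)$ takes at most $K$ values under $P$. Let $t(V)$ be the
total variation distance between the two laws of $(Y_V,Z_X)$, and $h(V)$ the
Hellinger distance between the two laws of $Y_V$. If the law of $U$ satisfies
\eqref{eq:insert} with $C\ge2$, then
\[
 \EE\,t(U)^2\le4\,C^{1+\log_2K}\,\EE\,h(U)^2 .
\]
\end{lemma}

We apply Lemma \ref{lem:key} with labels obtained by rounding empirical
transition frequencies to a grid. Such labels determine a policy's value only
coarsely. We remove the rounding error by a randomized fixed-point iteration,
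which reads so few cells outside the menu that it changes the law of the menu
by at most a constant factor.

The same lemmas give a bound on general state spaces, with an additional term
that vanishes as $T$ grows.

\begin{theorem}\label{thm:general}
Let $\mS$ be a Borel space and let Assumption \ref{ass:design} hold. Suppose
$G_*\in\mG$ has $K$ atoms and every member of $\mG$ has at most $\bar K$
atoms. Suppose there are a probability measure $\lambda$ and $\kappa\ge1$ such
that $\nu\le\kappa\lambda$ and all next-state laws of all these atoms lie
between $\lambda/\kappa$ and $\kappa\lambda$. Suppose also that
$b(a\mid s)\ge1/\kappa$ for pairs in $U(b)$, and $b(a\mid s)=0$ for other
pairs. Then, for $T\ge2$ and $1\le m\le T$,
\[
 \Reg\le\Amb'_m+c\sqrt{\frac{C^{1+\log_2K}\log(N|\mG|)}{N}}
 +cK\sqrt{\frac{\kappa^3n\{m+(1-\gamma)^{-1}\}\log(2n\bar KN)}{T}}.
\]
Here $\Amb'_m$ is as in Definition \ref{def:amb}, with the record replaced by
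$b$ and the first $m$ transitions of the trajectory.
\end{theorem}

\subsection{Regret Lower Bounds}

The next two theorems hold for every learner, even one that is told $\mG$,
the design and all behavior policies.

\begin{theorem}\label{thm:lower}
Let $K\ge1$, $C\ge2$ and $\ell=1+\lfloor\log_2K\rfloor$. Each of the following
holds for some problem with $O(\ell)$ states, two actions,
$(1-\gamma)^{-1}=O(\ell)$, and a class $\mG$ of two populations. Both
populations have at most $K$ atoms and satisfy Assumptions
\ref{ass:design}--\ref{ass:finite} with $X=[n]$ and $\tau=O(\ell^2)$.
\begin{enumerate}[label=(\alph*)]
\item Both populations have $\Amb_m=0$ for all $m$. For every $T$ and every
$N\le C^\ell/2$, we have $\max_{G_*\in\mG}\Reg\ge1/16$.
\item If $K\ge2$ and $N$ is given, then for all $T$ and $m$,
\[
 \max_{G_*\in\mG}(\Reg-\Amb_m)\ge
 \frac1{128}\min\Big\{1,\sqrt{C^{\ell-1}/N}\Big\}-e^{-m/4}.
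\]
\end{enumerate}
\end{theorem}

When $K$ is a power of two, $C^\ell=C_K$, so part (a) matches Theorem
\ref{thm:upper} up to the logarithm. Part (b) shows that the excess regret is
of order $N^{-1/2}$ even for arbitrarily long trajectories. Hence a rate
$(NT)^{-1/2}$ is not attainable in general.

\begin{remark}
The cost in part (a) is due to the missing labels. In that problem, for
$T\ge2$, each subgroup covers its optimal policy with a density ratio of order
$C\ell^2$. With labels and long trajectories, $O(CK\log2K)$ individuals reveal
every cell of every subgroup with high probability.
\end{remark}

\begin{remark}
For $L\ge4$, any population with at most $(L/4)^d$ atoms $M_1,M_2,\dots$ is
$(d,L)$-latent. Indeed, choose points $u_k$ at mutual distance at least $4/L$
and put
\[
 P_{M(u)}=P_{M_1}+\sum_k(1-L\|u-u_k\|_\infty/2)_+\,(P_{M_k}-P_{M_1}).
\]
For latent populations, the worst-case exponent of $C$ therefore lies between
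$d\log_2(L/4)$ and $1+d\log_2\lceil L/r\rceil$.
\end{remark}

Finally, neither part of Assumption \ref{ass:design} can simply be removed.

\begin{theorem}\label{thm:necessary}
Each of the following holds for some pair of populations satisfying
Assumption \ref{ass:finite}, with $X=[n]$.
\begin{enumerate}[label=(\alph*)]
\item Given $K\ge2$, both populations have at most $K$ subgroups, Assumption
\ref{ass:design}(a) holds, and $\Amb_m=0$. Within every subgroup, each cell is
tried with probability at least $1/2$, and any $\lfloor\log_2K\rfloor$ cells
are tried together with positive probability. Yet $\max\Reg\ge1/8$ for all
$N$ and $T$.
\item Both populations have two subgroups, Assumption \ref{ass:design}(b)
holds with $C=2$ within each subgroup, and $\Amb_m\le e^{-m/4}$. The law of
the menu depends on the subgroup, and $\max\Reg\ge1/24$ for all $N$ and $T$.
\end{enumerate}
\end{theorem}

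Part (a) shows that within-group coverage is not sufficient for consistency
when labels are unknown. This does not contradict Theorem 3 of \citet{miao},
which asserts that a good local solution exists. It shows that the data need
not reveal which solution is the good one.

\section{Discussion}\label{sec:discussion}

Coverage can be borrowed from unlabeled individuals under a positivity
condition on menus, and the price is one factor of $C$ for each bit of
heterogeneity. This has a consequence for study design. With labels, halving
the probability of offering each option doubles the required number of
individuals. Without labels, it can multiply that number by $2K$.

Several questions remain. Our result is statistical, and we do not claim that
\eqref{eq:estimator} can be solved in polynomial time. The lower bounds use
two candidates, so they do not settle the dependence on $\log|\mG|$. The
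coefficients of $1/N$ in Theorems \ref{thm:upper} and \ref{thm:lower}(b) also
differ by a factor between $C$ and $C^2$. We have not optimized the
polynomials in \eqref{eq:r}. The benchmark reads about $T/(8\tau)$ outcomes
per pair, and it would be interesting to compete with the Bayes rule for the
whole trajectory. Finally, on general state spaces we have treated only
finitely many subgroups.

\newpage
\begin{center}\Large\bf Supplementary Material\end{center}
\renewcommand\thesection{S.\arabic{section}}
\setcounter{section}{0}

\section{Proofs of Theoretical Results}

\subsection{Proof of Lemma \ref{lem:pess}}
\begin{proof}
The density of $(b,O)$ given $M$ is $L_M(O)$ times a factor free of $M$. Hence
likelihood ratios between populations are ratios of the $L_G$, and
$v_G(O,\pi)=\EE_G\{J_M(\pi)\mid b,O\}$.

First suppose that the data are generated under $G_\circ$. For $G\in\mG$, put
$H_G=H(\PP_G,\PP_{G_\circ})$ and $W_G=\prod_iL_G(O^i)/L_{G_\circ}(O^i)$. Then
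$\EE W_G\le1$ and $\EE\sqrt{W_G}\le e^{-NH_G^2/2}$. By Markov's inequality,
Hoeffding's inequality and a union bound over $\mG$, the following hold for
all $G\in\mG$ with probability at least $1-3/N$:
\begin{enumerate}[label=(\roman*)]
\item $W_G\le e^\alpha$;
\item $W_G<e^{-\alpha}$ if $H_G^2>3\alpha/N$;
\item $N^{-1}\sum_iv_G\{O^i,\delta(b^i,O^i)\}\ge
 \EE_{G_\circ}v_G\{O,\delta(b,O)\}-\sqrt{\alpha/(2N)}$.
\end{enumerate}
By (i), $G_\circ\in\Omega$. By (ii), every $G\in\Omega$ has
$H_G^2\le3\alpha/N$. Since $v_G\in[0,1]$, the expectation in (iii) is at least
$V_G(\delta)-H_G$. On this event, \eqref{eq:estimator} gives
\begin{align*}
 \frac1N\sum_iv_{G_\circ}(O^i,\wh\pi^i)
 &\ge\min_{G\in\Omega}\frac1N\sum_iv_G\{O^i,\delta(b^i,O^i)\}-\frac1N\\
 &\ge\min_{G\in\mG:\,H_G^2\le3\alpha/N}V_G(\delta)-c\sqrt{\alpha/N}.
\end{align*}
Individuals are independent, so the left side is the conditional expectation
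of $N^{-1}\sum_iJ_{M^i}(\wh\pi^i)$ given all the data. Taking expectations
loses at most a further $3/N$.

Now return to $G_*$. Given the other trajectories, $\wh\pi^i$ is a rule for
individual $i$. By Assumption \ref{ass:real}, replacing $G_\circ$ with $G_*$
therefore changes $\EE J_{M^i}(\wh\pi^i)$ by at most $(N-1)N^{-2}+2/N$.
Finally, $H_G^2\le3\alpha/N$ implies
$H(\PP_G,\PP_{G_*})\le\sqrt{3\alpha/N}+\sqrt2/N\le3\sqrt{\alpha/N}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}
\begin{proof}
We prove a homogeneous version by induction on $|X|$. Let $P,P'$ be finite
nonnegative measures, and let $Z$ take exactly $K\ge1$ values under $P$. Put
$f=P-P'$ and $g=P+P'$, and let $|g|$ be the mass of $g$. Write $f_V,g_V$ for
the marginals on $Y_V$. Define
\[
 \chi(V)=\sum_y\frac{f_V(y)^2}{g_V(y)},\qquad
 F_X(V)=\|\text{marginal of $f$ on }(Y_V,Z_X)\|_1,
\]
with $0/0=0$. Let $\beta=\log_2C$ and $\mu=1/(4CK^\beta)$. We claim that all
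nonnegative weights $w$ satisfying \eqref{eq:insert} obey
\begin{equation}\label{eq:claim}
 |g|\sum_Vw(V)\chi(V)\ge\mu\sum_Vw(V)F_X(V)^2.
\end{equation}
For probability measures, $|g|=2$, $F_X=2t$ and $\chi\le2h^2$, so
\eqref{eq:claim} implies the lemma. If $X=\emptyset$, then \eqref{eq:claim}
follows from the Cauchy--Schwarz inequality.

\paragraph{Step 1: Splitting on one label.}
Fix $x\in X$ and put $X'=X\setminus\{x\}$. A superscript $j$ denotes
restriction of the measures to $\{Z_x=j\}$. Let $I$ be the set of $j$ with
$P(Z_x=j)>0$. For $j\in I$, let $q_jK$ be the number of values of $Z$ under
$P^j$, so that $\sum_{j\in I}q_j=1$. Let $z=\sum_{j\notin I}|g^j|$. For
$j\notin I$ we have $f^j=-g^j$, and hence $\chi^j(V)=F^j_{X'}(V)=|g^j|$. It
follows that
\begin{align*}
 F_X(V)&=z+\sum_{j\in I}F_{X'}^j(V)\quad\text{for all }V,\\
 \chi(V)&=z+\sum_{j\in I}\chi^j(V)\quad\text{if }x\in V.
\end{align*}

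The weights $w(V)\II\{x\in V\}$ and $w(V)\II\{x\notin V\}$ both satisfy
\eqref{eq:insert} on $X'$. Apply the induction hypothesis to each
$(P^j,P'^j)$, $j\in I$, with the first weights, and to $(P,P')$ with the
second. For $V\not\ni x$, abbreviate
\[
 w_-=w(V),\quad w_+=w(V\cup\{x\}),\quad
 a_j=F^j_{X'}(V),\quad a_j^+=F^j_{X'}(V\cup\{x\}),
\]
and put $\sigma=\sum_{j\in I}a_j$ and $\sigma_+=\sum_{j\in I}a_j^+$. The left
side of \eqref{eq:claim} is then at least the sum over $V\not\ni x$ of
\begin{equation}\label{eq:term}
 w_+z|g|+\mu w_+|g|\sum_{j\in I}\frac{q_j^{-\beta}(a_j^+)^2}{|g^j|}
 +\mu w_-F_{X'}(V)^2 .
\end{equation}
It suffices to bound \eqref{eq:term} below by
$\mu\{w_+(\sigma_++z)^2+w_-(\sigma+z)^2\}$ for each such $V$.

\paragraph{Step 2: The bound for one menu.}
Let $\eta=(2\max_{j\in I}a_j-\sigma)_+$. The triangle inequality gives
$F_{X'}(V)\ge(\eta-z)_+$. Since $\eta\le|g|$, we get
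$F_{X'}(V)^2\ge\eta^2-2z|g|$.

Marginalization contracts the $\ell_1$ norm, so $a_j^+\ge a_j$. The quadratic
form $(\sum_jq_j^{-\beta/2}a_j)^2-(\sum_ja_j)^2$ has nonnegative coefficients.
The Cauchy--Schwarz inequality, this monotonicity and Lemma \ref{lem:scalar}
below give, in that order,
\begin{align*}
 |g|\sum_j\frac{q_j^{-\beta}(a_j^+)^2}{|g^j|}-\sigma_+^2
 &\ge\Big(\sum_jq_j^{-\beta/2}a_j^+\Big)^2-\sigma_+^2\\
 &\ge\Big(\sum_jq_j^{-\beta/2}a_j\Big)^2-\sigma^2
 \ge(C-1)(\sigma^2-\eta^2).
\end{align*}
We have $\eta\le\sigma$ and $(C-1)w_+\ge w_-$. Therefore \eqref{eq:term} is at
least
\[
 \mu(w_+\sigma_+^2+w_-\sigma^2)+z|g|(w_+-2\mu w_-).
\]
Both $\sigma_++z$ and $\sigma+z$ are at most $|g|$. Adding $z$ to $\sigma_+$
or to $\sigma$ thus increases its square by at most $2z|g|$. It remains to
check that $w_+\ge2\mu w_++4\mu w_-$. This follows from $w_-\le(C-1)w_+$ and
$4C\mu\le1$.
\end{proof}

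\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Fix a map $\delta$ from $m$-records to policies and an arbitrary population
$G$. Put $\epsilon=H(\PP_G,\PP_{G_*})+N^{-1/2}$. We implement $\delta$ by a
rule $\tilde\delta$ that does not depend on $G$, and show that
\begin{equation}\label{eq:stability}
 V_G(\tilde\delta)\ge\EE_{G_*}J_M^X(\delta)-c\sqrt{C_K}\,\epsilon .
\end{equation}
Lemma \ref{lem:pess} and an infimum over $\delta$ then prove the theorem. Set
\[
 B=\lceil\log_2N\rceil,\qquad\theta=\frac1{CDB},\qquad
 \omega=\frac{\theta(1-\gamma)}{6D},\qquad\xi=\frac{1-\gamma}{ND},
\]
so that $r=\omega/(8CD^2)$.

\paragraph{Step 1: From trajectories to samples.}
Given $M$, attach to each pair an infinite list of independent outcomes,
independently of $b$. Generate the trajectory by reading the next unused
outcome at each visit. Let $Y_x$ consist of the first $2m$ outcomes of every
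pair in cell $x$. Then $Y$ is independent of $U$.

Call the trajectory complete if every pair in $U$ is visited at least $2m$
times. In that case it reveals $Y_U$. Under $G_*$, Assumption
\ref{ass:finite} shows that each of these visit counts stochastically
dominates a $\mathrm{Bin}(8m,1/2)$ variable. So the trajectory is incomplete
with probability at most $De^{-m}\le1/N$. By \eqref{eq:hell}, it is incomplete
with probability at most $\epsilon^2$ under $G$.

Consider the statistic of $(b,O)$ that equals $(U,Y_U)$ on complete
trajectories and a failure symbol otherwise. Data processing,
\eqref{eq:hell} and the triangle inequality show that the laws of $(U,Y_U)$
under $G_*$ and $G$ are at Hellinger distance at most
\begin{equation}\label{eq:ideal}
 \sqrt{2/N}+H(\PP_G,\PP_{G_*})+\sqrt2\,\epsilon\le3\epsilon.
\end{equation}
Use the first $m$ outcomes of each list as the record. Let $\tilde\delta$
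apply $\delta$ to it on complete trajectories, and return a fixed policy
otherwise. Then
\begin{equation}\label{eq:implement}
 V_G(\tilde\delta)\ge\EE_GJ_M^X(\delta)-\epsilon.
\end{equation}

\paragraph{Step 2: Labels with few values.}
From the next $m$ outcomes of each list, form $B+1$ disjoint batches of size
$m_1=\lfloor m/(B+1)\rfloor$. Let $\wh P^0,\dots,\wh P^B$ be their empirical
kernels. Hoeffding's inequality, a union bound over sets of outcomes, and
$m\ge m_0$ give, for every $M$, $l$ and $(s,a)$,
\begin{equation}\label{eq:row}
 \Pr\{\|\wh P^l(\cdot\mid s,a)-P_M(\cdot\mid s,a)\|_1>r\mid M\}
 \le2^{2D}e^{-m_1r^2/2}\le\xi.
\end{equation}

We use the standard device of a randomly shifted grid. A kernel has at most
$2D^2$ entries. Partition the range of each entry into intervals of length
$\omega$, with independent uniform shifts. The expected number of boxes that
meet a fixed cube of side $4r$ is at most
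$(1+4r/\omega)^{2D^2}\le e^{1/C}$. We may therefore fix the shifts so that the
$K$ such cubes around the centers of the covering balls meet at most
$K'\le Ke^{1/C}$ boxes in total. Note that $(K')^{\log_2C}\le2K^{\log_2C}$.

Let $Z_x$ list the intervals containing the entries of $\wh P^0$ on cell $x$.
This is a function of $Y_x$. By \eqref{eq:row}, under $G_*$ the vector $Z$ is
one of these $K'$ boxes with probability at least $1-1/N$. Conditioning on
this event changes the law of $Y$ by at most $1/N$ in total variation, and
raises the bound \eqref{eq:ideal} to at most $5\epsilon$. Apply Lemma
\ref{lem:key} to the conditioned law and the law of $Y$ under $G$. With $t(V)$
now denoting the distance between the laws of $(Y_V,Z_X)$ under $G_*$ and $G$,
we obtain
\begin{equation}\label{eq:labels}
 \EE\,t(U)\le\frac1N+10\sqrt{2C_K}\,\epsilon\le16\sqrt{C_K}\,\epsilon.
\end{equation}

\paragraph{Step 3: Enlarging the menu.}
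This step is a sprinkling argument of the kind used in percolation. Let
$U_1,\dots,U_B$ be random subsets of $X$, independent of each other and of
everything else, each containing every cell independently with probability
$\theta$. Put $U'=\bigcup_lU_l$. Repeated use of \eqref{eq:insert}, together
with $n\le D$, gives
\[
 \Pr(U\cup U'=V)\le\sum_{V'\subseteq V\cap X}w(V\setminus V')(B\theta)^{|V'|}
 \le w(V)\{1+(C-1)B\theta\}^n\le e\,w(V).
\]
Consequently,
\begin{equation}\label{eq:sprinkle}
 \EE\,t(U\cup U')\le e\,\EE\,t(U).
\end{equation}

\paragraph{Step 4: A bounded, nearly unbiased estimate of the value.}
Let $\pi$ be the policy that $\delta$ assigns to the record. For each possible
value of $Z_X$, fix a kernel $P^\circ$ on the pairs in $X$ whose entries lie in
the intervals named by $Z_X$. One exists because $\wh P^0$ is such a kernel.

For a signed kernel $\Delta$ on the pairs in $X$, let $\|\Delta\|$ be its
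largest row $\ell_1$ norm. For $v:\mS\to\mathbb R$, define
\[
 (\Delta^\pi v)(s)=\sum_{a:\,(s,a)\text{ in }X}\pi(a\mid s)
 \sum_{y,s'}\Delta(y,s'\mid s,a)\{(1-\gamma)y+\gamma v(s')\}.
\]
Let $W$ and $W^\circ$ be the fixed points of $P_M^\pi$ and $(P^\circ)^\pi$.
They take values in $[0,1]$, and $J_M^X(\pi)=\int W\,d\nu$. Let $\Gamma$ be
the substochastic state transition matrix of $\pi$ under $P^\circ$, and put
\[
 \mT_\Delta v=W^\circ+(I-\gamma\Gamma)^{-1}\Delta^\pi v .
\]
Subtracting the two Bellman equations shows that $W=\mT_{P_M-P^\circ}W$. The
map $(\Delta,v)\mapsto\mT_\Delta v$ is affine in each argument separately. If
$\|\Delta\|\le(1-\gamma)/2$, then $\mT_\Delta$ is a $1/2$-contraction in the
supremum norm and maps $\{\|v\|_\infty\le2\}$ into itself.

For $l\in[B]$, define $\Delta_l$ row by row:
\[
 \Delta_l(\cdot\mid s,a)=\theta^{-1}(\wh P^l-P^\circ)(\cdot\mid s,a)\,
 \II\big\{(s,a)\text{ in }U_l,\
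 \|(\wh P^l-P^\circ)(\cdot\mid s,a)\|_1\le3D\omega\big\}.
\]
Then $\|\Delta_l\|\le3D\omega/\theta=(1-\gamma)/2$ always. Set $v_0=0$,
$v_l=\mT_{\Delta_l}v_{l-1}$ and $\wh J=\int v_B\,d\nu$. Thus $|\wh J|\le2$.
Given $U,U_1,\dots,U_B$, the variable $\wh J$ is a fixed function of
$(Y_{U\cup U'},Z_X)$, the same under both populations. Hence
\begin{equation}\label{eq:Jhat}
 |\EE_G\wh J-\EE_{G_*}\wh J|\le4\,\EE\,t(U\cup U').
\end{equation}

To bound the bias, condition on $M$, $U$, the record and $\wh P^0$. Suppose
that every row of $\wh P^0$ is within $r$ of the corresponding row of $P_M$.
Then $\|P_M-P^\circ\|\le r+2D\omega$. Since $2r\le D\omega$, \eqref{eq:row}
shows that the norm condition in a given row of $\Delta_l$ fails with
probability at most $\xi$. The $\Delta_l$ are conditionally independent, with
a common mean $\bar\Delta$ that satisfies
\[
 \|\bar\Delta-(P_M-P^\circ)\|\le2\xi,\qquad\|\bar\Delta\|\le(1-\gamma)/2.
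\]
By independence and separate affinity, the conditional means obey
$\EE v_l=\mT_{\bar\Delta}\EE v_{l-1}$. Therefore
\[
 \|\EE v_l-W\|_\infty\le\tfrac12\|\EE v_{l-1}-W\|_\infty+\frac{2\xi}{1-\gamma},
\]
which gives $\|\EE v_B-W\|_\infty\le2^{-B}+4\xi/(1-\gamma)\le5/N$. For every
$M$, the supposition on $\wh P^0$ fails with probability at most $1/N$. So,
under either population,
\begin{equation}\label{eq:bias}
 |\EE\wh J-\EE J_M^X(\delta)|\le8/N.
\end{equation}
Combining \eqref{eq:implement} with \eqref{eq:labels}--\eqref{eq:bias} proves
\eqref{eq:stability}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:free}}
\begin{proof}
Let $T'=T+\lceil(1-\gamma)^{-1}\log N\rceil$. For a rule $\delta$, consider the
experiment that generates $(b,O)$, restarts from $\nu$, and runs $\delta(b,O)$
for $T'-T$ steps in the same environment. The value $V_G(\delta)$ is the mean
of a $[0,1]$-valued statistic of this experiment, plus a remainder in
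$[0,1/N]$. Assumption \ref{ass:real} therefore holds if the laws of this
experiment under $G_\circ$ and $G_*$ are within $N^{-2}$ in total variation
for every $\delta$.

(a) Let $Q=2N^2(T'|\mS|+\bar K)$. Let $\mG$ contain all populations with at
most $\bar K$ atoms whose weights and kernel entries are multiples of $1/Q$.
Rounding changes the law of the experiment by at most
$(T'|\mS|+\bar K)/Q=N^{-2}/2$. Moreover,
$\log|\mG|\le\bar K(2|\mS|^2|\mA|+1)\log(Q+1)$. Now apply Theorem
\ref{thm:upper}.

(b) We use moment matching, as in \citet{ghosal}. Put
\[
 E=2D^2+1,\qquad q=\sqrt{\log N},\qquad r'=\frac{E^{-q}}{T'},\qquad
 p=\Big\lfloor\frac{\log(4N^2)}{q\log E}\Big\rfloor .
\]
Divide $[0,1]^d$ into $\lceil L/r'\rceil^d$ equal cubes. On each cube,
$P_{M(u)}=P_0+\Delta$ for a fixed kernel $P_0$ and $\|\Delta\|\le r'$. By
Carath\'eodory's theorem, we can replace the conditional law of $\Delta$ by a
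law on its support with the same moments up to degree $p$ and at most
$E^p\le(4N^2)^{1/q}$ atoms.

The law of the experiment contains $T'$ factors $P_0+\Delta$. In its
expansion, the terms of degree $j$ in $\Delta$ have total $\ell_1$ norm at most
$\binom{T'}j(r')^j$, as is seen by summing over outcomes backward in time. The
terms of degree at most $p$ are unaffected by the replacement. The total
variation error is therefore at most
\[
 \sum_{j>p}(T'r')^j/j!\le2E^{-q(p+1)}\le N^{-2}/2.
\]
The new population has at most
$\bar K=\lceil L/r'\rceil^d\lceil(4N^2)^{1/q}\rceil=N^{o(1)}$ atoms. The class
from part (a) with this $\bar K$ satisfies Assumption \ref{ass:real} and has
$\log|\mG|=N^{o(1)}$. Apply Theorem \ref{thm:upper} with
$K=\lceil L/r\rceil^d$, for which $C_K$ is polylogarithmic in $N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
\begin{proof}
Fix $G\in\mG$ and a rule $\delta$ that reads $b$ and the first $m$
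transitions. Put
\[
 \epsilon=H(\PP_G,\PP_{G_*})+N^{-1/2},\qquad
 \zeta^2=\frac{6\kappa^2\log(2n\bar KN)}{T}.
\]
For each cell $x$, define a pseudometric by
\[
 \rho_x(M,M')^2=\int\sum_{a:\,(s,a)\text{ in cell }x}
 H^2\{P_M(\cdot\mid s,a),P_{M'}(\cdot\mid s,a)\}\,\lambda(ds).
\]

\paragraph{Step 1: Affinity bounds.}
Take a policy $\pi$ and two environments $M,M'$ whose next-state laws lie
between $\lambda/\kappa$ and $\kappa\lambda$. Let $k(s,\cdot)$ be the
next-state marginal of $\sum_a\pi(a\mid s)\sqrt{dP_M\,dP_{M'}}$. Then
$k1=1-\psi$, where
\[
 \psi(s)=\tfrac12\sum_a\pi(a\mid s)
 H^2\{P_M(\cdot\mid s,a),P_{M'}(\cdot\mid s,a)\}.
\]
The Hellinger affinity of the two laws of $t$ transitions is $\nu k^t1$. The
kernel $k$ is dominated by the average of the two state transition kernels,
which lies between $\lambda/\kappa$ and $\kappa\lambda$. Hence
$k^21\le1-\lambda(\psi)/\kappa$ and $\nu k^j\le\kappa\lambda$ for all $j\ge0$.
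Since $1-\nu k^t1=\sum_{j<t}\nu k^j\psi$, we obtain
\begin{equation}\label{eq:aff}
 1-\kappa t\lambda(\psi)\le\nu k^t1\le
 \{1-\lambda(\psi)/\kappa\}^{\lfloor t/2\rfloor}.
\end{equation}

\paragraph{Step 2: Labels.}
For $x\in U$, let $\wh M_x$ maximize the likelihood of the transitions from
cell $x$ over the atoms of $G_*$ and $G$. Apply the upper bound in
\eqref{eq:aff} to an atom $M$ and to the environment that equals another atom
$M'$ on cell $x$ and $M$ elsewhere. Under $b$ we have
$\lambda(\psi)\ge\rho_x(M,M')^2/(2\kappa)$. Markov's inequality gives
\[
 \Pr(\wh M_x=M'\mid M,b)\le\exp\{-T\rho_x(M,M')^2/(6\kappa^2)\}.
\]
So, under either population, the event that $\rho_x(\wh M_x,M)\le\zeta$ for
all $x\in U$ has probability at least $1-1/N$. Call it the accurate event.

For each $x$, join atoms of $G_*$ at $\rho_x$-distance at most $4\zeta$, and
consider the connected components. Let $Z_x(M)$ be the component containing
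an atom within $2\zeta$ of $M$, or a blank symbol if there is none. Such a
component is unique. Under $G_*$, the vector $Z$ takes at most $K$ values.

Estimate $Z_x$ by the component of an atom of $G_*$ within $\zeta$ of
$\wh M_x$, and report failure if there is none for some $x\in U$. On the
accurate event, this procedure either fails or returns $Z_U$, and under $G_*$
it does not fail. By \eqref{eq:hell}, it fails with probability at most
$\epsilon^2$ under $G$. As in \eqref{eq:ideal}, the two laws of $(U,Z_U)$ are
at Hellinger distance at most $c\epsilon$. Lemma \ref{lem:key} with $Y=Z$
shows that the two laws of $(b,Z_{U\cup X})$ are within
$c\sqrt{C_K}\,\epsilon$ in total variation.

\paragraph{Step 3: Values.}
Given $(b,Z_{U\cup X})$, let $M^\circ$ be the first atom of $G_*$ with these
labels. Let $\phi$ be the expectation of $J^X_{M^\circ}(\delta)$ when the
trajectory is generated by $b$ in $M^\circ$. Put $\phi=0$ if there is no such
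atom.

If $M^\circ$ exists, then $\rho_x(M,M^\circ)\le4K\zeta$ for all
$x\in U\cup X$. By the lower bound in \eqref{eq:aff}, the laws of the first
$m$ transitions under $M$ and $M^\circ$ are within $4K\zeta\sqrt{\kappa nm}$ in
total variation. The value $J^X$ depends only on the kernel on $X$. The same
bound, applied to the first $t+1$ transitions and averaged with weights
$(1-\gamma)\gamma^t$, gives for every $\pi$
\[
 |J_M^X(\pi)-J_{M^\circ}^X(\pi)|\le4K\zeta\sqrt{\kappa n/(1-\gamma)}.
\]
Let $\eta$ be the sum of these two errors. Then
\[
 V_G(\delta)\ge\EE_G\phi-\eta
 \ge\EE_{G_*}\phi-\eta-c\sqrt{C_K}\,\epsilon
 \ge\EE_{G_*}J_M^X(\delta)-2\eta-c\sqrt{C_K}\,\epsilon.
\]
Lemma \ref{lem:pess} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Even and odd strings are the classical hard pair in population recovery
\citep{dvir}. We embed them in an MDP whose optimal policy depends on the
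parity.

\paragraph{Step 1: The environments.}
Fix $k\ge1$ and $\gamma=1-1/(4k+4)$. The states are the initial state $s_0$
and the pairs $(j,y)\in[k+1]\times\{0,1\}$. The actions are $0$ and $1$. The
reward is $1$ in state $(k+1,0)$ and $0$ elsewhere. For $z\in\{0,1\}^k$,
define deterministic moves as follows.
\begin{itemize}
\item From $s_0$, action $a$ leads to $(1,a)$. We call this action the bet.
\item From $(j,y)$ with $j\le k$, action $1$ leads to $(j+1,y\oplus z_j)$, and
action $0$ leads to $(k+1,1)$.
\item The states $(k+1,0)$ and $(k+1,1)$ lead to themselves.
\end{itemize}
The environment $M_z$ makes this move with probability $\gamma$, and otherwise
jumps to a uniformly random state.

Let $W^\pi$ be the unnormalized value function of the deterministic system
with discount $\gamma^2$, and let $\bar W^\pi$ be its average over states.
Substitution shows that $W^\pi+\gamma\bar W^\pi$ solves the Bellman equation
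of $\pi$ in $M_z$. Hence
\[
 J_{M_z}(\pi)=(1-\gamma)\{W^\pi(s_0)+\gamma\bar W^\pi\}.
\]
The policy that bets the parity of $z$ and otherwise takes action $1$
maximizes $W^\pi$ at every state. A wrong bet earns nothing in the
deterministic system. Therefore
\begin{equation}\label{eq:gap}
 J^*_{M_z}-J_{M_z}(\pi)\ge\Delta_0\,\pi(\text{wrong bet}\mid s_0),\qquad
 \Delta_0=\Big(1+\frac\gamma{|\mS|}\Big)\frac{\gamma^{2k+2}}{1+\gamma}
 \in\Big[\frac14,1\Big].
\end{equation}
Equality holds if $\pi$ takes action $1$ away from $s_0$.

For $j\in[k]$, let cell $j$ consist of action $1$ at the two states $(j,y)$.
All remaining pairs form cell $k+1$, which is on every menu. The behavior
policy is uniform over the actions on the menu. After the first step, each
pair on the menu is visited with conditional probability at least
$(1-\gamma)/(2|\mS|)$ per step. So Assumption \ref{ass:finite} holds with
$\tau=O(k^2)$.

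The law of a trajectory depends on $z$ only through the bits $z_j$ with
$j\in U$. Since $\gamma\ge7/8$, a majority vote reads any one of these bits
from the $m$-record with error probability at most $e^{-m/4}$. In the rest of
this proof, each cell $j\in[k]$ enters the menu independently with probability
$1/C$. Assumption \ref{ass:design} then holds. The menu is full with
probability $p=C^{-k}$.

\paragraph{Step 2: Part (a).}
Take $k=\ell$. For $\sigma\in\{0,1\}$, let $G_\sigma$ be uniform over the
$2^{\ell-1}\le K$ environments $M_z$ of parity $\sigma$. One policy is optimal
for all atoms of $G_\sigma$, so $\Amb_m=0$.

Under either population, every proper subset of the bits is uniformly
distributed. The two data sets can thus be coupled to agree unless some menu
is full. Their total variation distance is at most $Np\le1/2$. For each
individual, the probabilities of a wrong bet under $G_0$ and $G_1$ therefore
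sum to at least $1/2$. By \eqref{eq:gap}, one of the two regrets is at least
$\Delta_0/4\ge1/16$.

\paragraph{Step 3: Part (b).}
Take $k=\ell-1$ and $\epsilon=\frac14\min\{1,(Np)^{-1/2}\}$. Under $G_\sigma$,
let $z$ have parity $\sigma$ with probability $(1+\epsilon)/2$ and be uniform
given its parity. There are $2^k\le K$ atoms.

Consider the map that bets the parity read from the record if the menu is
full, and bets $\sigma$ otherwise. Since $pk\le1$, it shows that
\[
 \Amb_m\le\Delta_0(1-p)(1-\epsilon)/2+e^{-m/4}.
\]
Let $E_i$ be the event that the menu of individual $i$ is not full. Given
$E_i$, her parity is independent of all the data. A policy that bets
$1-\sigma$ with probability $q$ is then wrong with probability
$(1-\epsilon)/2+\epsilon q$. By \eqref{eq:gap}, under $G_\sigma$,
\begin{equation}\label{eq:excess}
 \Reg-\Amb_m\ge\frac{\Delta_0\epsilon}N\sum_i
 \EE_{G_\sigma}\big[\II_{E_i}\,\wh\pi^i(1-\sigma\mid s_0)\big]-e^{-m/4}.
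\end{equation}

The Kullback--Leibler divergence between the data of one individual under
$G_0$ and $G_1$ is at most
$p\epsilon\log\{(1+\epsilon)/(1-\epsilon)\}\le3p\epsilon^2$. By Pinsker's
inequality, the data of the other $N-1$ individuals are within
$\sqrt{3/32}<1/2$ in total variation. Given $E_i$, the data of individual $i$
have the same law under both populations. So the two expectations in
\eqref{eq:excess}, for $\sigma=0,1$, sum to at least $(1-p)/2\ge1/4$. For one
value of $\sigma$, the right side of \eqref{eq:excess} is thus at least
$\epsilon/32-e^{-m/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:necessary}}
\begin{proof}
We use the environments and cells of the preceding proof.

(a) Take $k=1+\lfloor\log_2K\rfloor\ge2$ and the populations of Step 2. Let
the menu omit exactly one uniformly chosen cell from $[k]$. The stated
coverage properties hold. No menu is full, so the data have the same law under
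$G_0$ and $G_1$. By \eqref{eq:gap}, one of the regrets is at least
$\Delta_0/2\ge1/8$.

(b) Take $k=1$. In population $\sigma$, the subgroup with $z=\sigma$ has weight
$2/3$ and tries cell $1$ with probability $1/2$. The subgroup with
$z=1-\sigma$ has weight $1/3$ and always tries it. In both populations, the
three events ``tried and $z=0$'', ``tried and $z=1$'' and ``not tried'' each
have probability $1/3$. The data therefore have the same law.

Individuals who have not tried the cell have $z=\sigma$. Betting $\sigma$ for
them, and reading $z$ for the others, gives $\Amb_m\le e^{-m/4}$. For any
learner and any individual, the probabilities of ``not tried and wrong bet''
in the two populations sum to $1/3$. Hence one of the regrets is at least
$\Delta_0/6\ge1/24$.
\end{proof}

\section{Auxiliary Results and Proofs}

\begin{lemma}\label{lem:scalar}
Let $C\ge2$ and $\beta=\log_2C$. Let $q_j>0$ be finitely many numbers with sum
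one, and let $a_j\ge0$. Put $\sigma=\sum_ja_j$ and
$\eta=(2\max_ja_j-\sigma)_+$. Then
\[
 \Big(\sum_jq_j^{-\beta/2}a_j\Big)^2-\sigma^2\ge(C-1)(\sigma^2-\eta^2).
\]
\end{lemma}

\begin{proof}
Write $\Sigma=\sum_jq_j^{-\beta/2}a_j$. With a single index, both sides vanish.
If every $q_j\le1/2$, then $\Sigma^2\ge C\sigma^2$, which suffices. Otherwise,
let $q=q_1\in(1/2,1)$, $u=a_1$ and $v=\sigma-a_1$. Then
\[
 \Sigma\ge q^{-\beta/2}u+(1-q)^{-\beta/2}v .
\]
If $u\le v$, the larger coefficient multiplies the larger number. Since
$q(1-q)\le1/4$,
\[
 \Sigma\ge\frac\sigma2\{q^{-\beta/2}+(1-q)^{-\beta/2}\}
 \ge\sigma\{q(1-q)\}^{-\beta/4}\ge\sqrt C\,\sigma,
\]
which again suffices.

Now let $u>v$. Then $\sigma^2-\eta^2=4uv$, and
\begin{equation}\label{eq:expand}
 \Sigma^2-\sigma^2\ge(q^{-\beta}-1)u^2+\{(1-q)^{-\beta}-1\}v^2+2(C-1)uv .
\end{equation}
Put $t=(1-q)/q$, so that $1/q=1+t$ and $1/(1-q)=1+1/t$. We have $\beta\ge1$
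and $(1+ty)(1+y/t)\ge(1+y)^2$ for $y\ge0$. The Cauchy--Schwarz inequality
gives
\begin{align*}
 (q^{-\beta}-1)\{(1-q)^{-\beta}-1\}
 &=\beta^2\int_0^1(1+ty)^{\beta-1}dy\int_0^1(1+y/t)^{\beta-1}dy\\
 &\ge\Big\{\beta\int_0^1(1+y)^{\beta-1}dy\Big\}^2=(C-1)^2.
\end{align*}
The first two terms on the right of \eqref{eq:expand} therefore sum to at
least $2(C-1)uv$. Hence $\Sigma^2-\sigma^2\ge4(C-1)uv$, as required.
\end{proof}

\end{document}
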